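# HUSH: A Framework of Network-Wide Exact Unlearning for Decentralized Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Graph Neural Network (GNN) is trained without a server, the graph is both the training data and the communication network. A deleted edge then leaves traces in every copy of the model and in the routing information, and its removal may split the network. Re-training removes these traces, but it involves every user after every request. We propose HUSH, a framework in which, after each node, edge or attribute request, the joint memory of all remaining users has exactly the distribution that training from scratch would produce. No convexity is needed. Training runs any first-order optimizer on averaged clipped gradients, perturbed with root-mean-square error at most $\alpha$. We assume that users follow the protocol, that requests do not depend on its randomness, and that a deleted link stays usable until its own request is served.

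For a fixed model size and number of training steps, an entire request sequence on a graph with $n$ nodes and $m$ edges costs $m\,(n^{o(1)}+\mathrm{polylog}(n)/\alpha)$ messages in expectation. This bound holds for every message-passing GNN on bounded-degree graphs. It holds on all graphs for smooth mean-aggregation and attention GNNs with bounded weights and inputs. We also show that $\Omega(m/\alpha)$ messages can be necessary even for protocols that are not required to forget. Our main tool is a history-independent protocol that tracks connected components under edge deletions with $m\cdot 2^{O(\sqrt{\log n})}$ expected messages in total.

## 1 Introduction

Graph data often originates from parties who hold only their own attributes and contacts, such as the members of a peer-to-peer social network or the devices of a sensor network. GNNs suit this setting, since message passing can run directly over the links between the parties [19]. Each party may later withdraw an attribute, end a relationship or leave, and then expects the system to forget the corresponding data.

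Certified unlearning makes this expectation precise by comparing the updated system with one re-trained on the remaining data. For graphs, certificates have been developed for linear GNNs and for edge removal [6, 22, 23]. The IDEA framework of Dong et al. [10] treats node, edge, full attribute and partial attribute requests together, with an analysis that assumes strong convexity. All of these methods rely on a central model owner, and Dong et al. name decentralized GNN unlearning as an open direction.

The decentralized problem is different in kind, because an edge is both a piece of private data and a channel that the algorithm uses. This raises three challenges.

*(i) Detecting separation.* After a bridge is deleted, a re-trained model on one side cannot depend on any data from the other side. The endpoints therefore need to learn whether a detour exists, and it may be arbitrarily far away. Known distributed methods for repairing a spanning tree take $O(n)$ messages per update [1, 14], which on a sparse graph is as much as contacting everyone.

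*(ii) Forgetting the bookkeeping.* Efficient dynamic algorithms usually reuse earlier decisions. A repaired tree, or a counter of pending changes, is itself a record of deleted data. With no trusted server to hold this record, it must be unlearned too.

*(iii) Keeping a shared model in silence.* Every change of the model has to reach every user. Most requests must therefore leave the model in place, and the requester must decide this without consulting the network and without biasing the model's distribution.

**Our Contributions.** We propose HUSH (**H**istory-independent **U**nlearning on **S**erverless grap**H**s). Our results concern users who follow the protocol, and links that retire only after their deletion has been processed. Unless stated otherwise, the request sequence is arbitrary but fixed independently of the protocol's randomness.

**(1) Problem Formulation.** We define network-wide exact unlearning, which covers the memory of all users jointly.

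**(2) Algorithm Design.** For the first two challenges, we construct a sparse hierarchy of balls that depends only on the current graph and private coins, and whose distances never decrease under deletions. It tracks components with $m\cdot2^{O(\sqrt{\log n})}$ expected messages in total (Theorem 1). To our knowledge, this is the first history-independent distributed connectivity protocol with almost-linear total cost. For the third challenge, we combine it with a rejection step that is usually decided locally. This gives exact unlearning of all four request types for non-convex GNNs trained with clipped, noisy gradients (Theorem 2).

**(3) Theoretical Evaluation.** Fix the model size and the number of training steps. For bounded-degree graphs or smooth averaging GNNs, the worst-case total cost is optimal in $m$ and $\alpha$ up to a factor $n^{o(1)}$ (Corollary 1 and Theorem 3). The lower bound also applies when all users can communicate directly and nothing has to be forgotten. We also give a variant for ordinary minibatch training without added noise (Proposition 1).

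## 2 Preliminaries

### 2.1 Notations

Let $\mathcal G=(\mathcal V,\mathcal E,\mathcal X)$ be a simple undirected attributed graph with $n$ nodes and $m$ edges. Each node is a *user* with an identifier in $\{1,\dots,N\}$, where $N\ge2$ is public. User $v$ knows its neighbors and holds a vector $x_v$ with $F\ge1$ entries, which encodes its attributes and its label, if any. A connected component $C$ has $|C|$ users and $e(C)$ edges. We write $H=\sum_{i\le N}1/i$, and $\|\cdot\|$ is the Euclidean norm.

Users communicate along edges over reliable asynchronous FIFO links. A message carries $O(\log N)$ bits and at most one real number. We count messages, and local computation is free. After training, a user acts only when it issues a request or receives a message. The *state* of the network is the list of the memory contents of all its users between two requests.

The GNN has $k\ge1$ layers and parameters $\theta\in\Theta\subseteq\mathbb R^D$. We denote the clipped loss gradient of user $v$ by $g(\theta,v,\mathcal G)$, which is zero if $v$ has no label.

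**Assumption 1.** (1) The function $g$ is measurable and $\|g\|\le1$. (2) The value $g(\theta,v,\mathcal G)$ is determined by $\theta$ and by the attributes and neighbor lists of the users within distance $k$ of $v$. (3) If all users of a component $C$ know $\theta$, they can compute their own values of $g$ with at most $M e(C)$ messages in total, where $M\ge\max\{k,D+1\}$.

GCN, SGC, GAT and GIN all satisfy this assumption with any of the usual losses. For width $h$, forward-mode differentiation gives $M=O(khD)$.

An *optimizer* draws $\theta_1$ from a fixed distribution. For $i=1,\dots,T$, it receives an estimate $\hat g_i$ of
$$\bar g_C(\theta_i)=\frac1{|C|}\sum_{v\in C}g(\theta_i,v,\mathcal G).$$
Its next iterate and its final model are arbitrary measurable functions of $\theta_1$ and the estimates received so far. Gradient descent and Adam are examples. Each component trains its own model, since no information can pass between components.

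### 2.2 Problem Statement

Requests are served one at a time. Deletions are *graceful* in the sense of [4]: the deleted item remains available until its request has been served. This corresponds to the unlearning map of [10], which receives the old graph and the request as inputs. Users follow the protocol, including its instructions to erase temporary data.

**Definition 1. Network-Wide Exact Unlearning.** Let $\mathcal A$ be a training protocol and $\mathcal U$ an unlearning protocol. Fix a graph $\mathcal G_0$ and a request sequence that produces $\mathcal G_1,\mathcal G_2,\dots$. The pair $(\mathcal A,\mathcal U)$ is *network-wide exact* if, for all such choices and all $t$, the state after running $\mathcal A$ on $\mathcal G_0$ and serving $t$ requests has the same distribution as the state after running $\mathcal A$ on $\mathcal G_t$.

The models are part of the state, so this implies the $(\varepsilon,\delta)$ criterion of [10] with $\varepsilon=\delta=0$. It also covers an inspector who reads every device at one point in time. It makes no claim about an observer who recorded earlier states.

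**Problem 1. Decentralized Unlearning for GNNs.** Find a network-wide exact pair in which the users of each component always share a model trained on accurate estimates of $\bar g_C$, and which sends few messages over the whole request sequence.

## 3 Unlearning Request Instantiations

We adopt the request types of [10].

**Node Unlearning Request.** The user deletes its edges one at a time and then leaves with its memory. The last step needs no communication.

**Edge Unlearning Request.** One endpoint acts as the requester. The edge is removed from both the data and the network.

**Attribute Unlearning Request.** The requester $v$ sets some entries (partial unlearning) or all entries (full unlearning) of $x_v$ to zero. A request that changes nothing is ignored, so each user makes at most $F$ such requests.

It therefore suffices to serve edge and attribute requests. In the analysis, departed users are kept as isolated nodes, which affects no other component. The letters $n$ and $m$ always refer to $\mathcal G_0$.

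## 4 Methodology

We first track components without retaining history. We then measure the influence of a request on the GNN, and finally combine the two into the unlearning protocol. Proofs are in Appendix A.

### 4.1 Tracking Components Without History

Storing each user's distance to a leader would be history independent, but it is too expensive. On a ladder graph, $\Theta(n)$ deletions can each change $\Theta(n)$ distances. We instead store short distances in a sequence of increasingly coarse metrics.

**The hierarchy.** Set
$$L=\lceil\log_2N\rceil,\qquad p=\lceil\sqrt{\log_2N}\,\rceil,\qquad q=2^p.$$
For each level $j=0,\dots,L$, user $v$ draws a *priority* $\pi_j(v)\in\{0,\dots,p\}$ with $\Pr[\pi_j(v)\ge i]=q^{-i}$. Its *radius* is $\rho_j(v)=3^{\pi_j(v)}$. It also draws one *rank* uniformly from $\{1,\dots,N^3\}$, with ties broken by identifier. All these coins are independent.

Level $j$ has a family of named node sets, called *blocks*. The blocks of level $0$ are the edges. Let $d_j$ be the shortest-path metric in which two distinct nodes are adjacent when they share a level-$j$ block, and write
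$$B_j(c,r)=\{v:d_j(c,v)\le r\},\qquad K_j(c)=B_j(c,\rho_j(c)).$$
We say that $c'$ *dominates* $c$ at level $j$ if
$$\pi_j(c')>\pi_j(c)\quad\text{and}\quad d_j(c,c')\le\rho_j(c')-\rho_j(c).$$
An undominated node is a *center*. The blocks of level $j+1$ are the balls $K_j(c)$ of the level-$j$ centers, each named by its center.

**Lemma 1. Covering.**

(a) Every non-center is dominated by a center.

(b) $d_{j+1}(u,v)\le1$ if and only if $u,v\in K_j(x)$ for some node $x$, whether or not $x$ is a center.

(c) Every ball $B_j(c,r)$, and hence every block, induces a connected subgraph of $\mathcal G$.

(d) $K_L(c)$ is the component of $c$.

Part (b) is the reason for the construction. Discarding dominated balls leaves the next metric exactly unchanged, so a newly appearing center cannot create a shortcut. This gives the following property.

**Lemma 2. Monotonicity.** When an edge is deleted, no distance $d_j(u,v)$ decreases, no ball gains a node, and every center remains a center.

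The balls that are kept also overlap very little, even over the entire sequence.

**Lemma 3. Lifetime Overlap.** Fix a deletion sequence. Let $Z_j(v)$ be the number of nodes $c$ such that, at some time, $c$ is a level-$j$ center and $v\in K_j(c)$. Then $\mathbb E[Z_j(v)\mid\pi_0,\dots,\pi_{j-1}]\le pq$.

**The tables.** For a level-$j$ block $b$, a level-$j$ center $c$ and an integer $0\le r<\rho_j(c)$, let
$$I(b,c,r)=b\cap B_j(c,r).$$
We set $I(b,c,r)=\varnothing$ when $b$ is not a block or $c$ is not a center. If the set is nonempty, its node $w$ of least rank is its *witness*, and every member of $b$ stores the *record* $(j,b,c,\pi_j(c),r,w)$. A user's *table* is the set of its records, kept in sorted order.

Records determine membership in balls, because
$$B_j(c,r+1)=\{c\}\cup\bigcup\{b:\ b\cap B_j(c,r)\ne\varnothing\},\tag{1}$$
where $b$ ranges over the level-$j$ blocks.

**The repair.** After an edge is deleted, records are repaired in phases $(j,i,r)$. The level $j$ increases from $0$ to $L$. Within a level, the priority $i$ decreases from $p$ to $0$. Within a priority, $r$ increases from $0$ to $3^i-1$.

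Phase $(j,i,r)$ handles the level-$j$ triples $(b,c,r)$ with $\pi_j(c)=i$. Users keep their old tables until the repair ends. Writing $I$ and $I'$ for the old and new sets of a triple, user $v$ applies three rules.

- **R0.** If $v$ no longer belongs to $b$, it drops the record.
- **R1.** If $v$ is the old witness and $v\notin I'$, it starts a refresh on the old block $b$.
- **R2.** If $v\in I'\setminus I$, it starts a refresh on the new block $b$.

A *refresh* finds the witness of $I'$, or finds that $I'$ is empty. It announces the result, and the members of the new block update the record. Initialization is the same procedure with all old sets empty.

A block thus stays silent for as long as its witness remains valid. Since each set $I$ only shrinks once it is nonempty, its witness changes $O(\log N)$ times in expectation.

**Theorem 1. History-Independent Connectivity.** Under graceful edge deletions, the repair has a distributed implementation with the following properties.

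(a) After initialization and after every deletion, each table is exactly the one defined above. In particular, it depends only on the user's current component and the coins of that component's members.

(b) Each user can compute a name from its table and coins such that two users have the same name if and only if they are connected.

(c) For every fixed deletion sequence, initialization and all repairs together use $m\cdot2^{O(\sqrt{\log N})}$ messages of $O(\log N)$ bits in expectation. The expected table size of $v$ is at most $(1+\deg v)\,2^{O(\sqrt{\log N})}$.

### 4.2 Measuring the Influence of a Request

The cost of maintaining the model depends on how much one user's gradient can change over the whole sequence. For an arbitrary GNN, we use the locality of message passing, as in [10], and set
$$J_{\rm gen}=2\max_w\sum_{x:\ \mathrm{dist}_{\mathcal G_0}(w,x)\le k}(F+\deg_{\mathcal G_0}x).$$
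If the maximum degree is $\Delta$, then $J_{\rm gen}\le2(F+\Delta)(\Delta+1)^k$. For the following class of GNNs, degrees play no role.

**Definition 2. Averaging GNN.** Let $\mathcal N[v]$ be the closed neighborhood of $v$. A GNN is *$\Lambda$-averaging*, for $\Lambda\ge1$, if $\|x_v\|\le\Lambda$ and $g(\theta,v,\mathcal G)=z_v^k$, where
$$z_v^0=x_v,\qquad z_v^{\ell+1}=\Phi_{\ell,\theta}\Big(z_v^\ell,\ \frac1{|\mathcal N[v]|}\sum_{u\in\mathcal N[v]}\Psi_{\ell,\theta}(z_v^\ell,z_u^\ell)\Big).$$
For every $\theta\in\Theta$, both maps must be $\Lambda$-Lipschitz in each argument, with $\|\Psi_{\ell,\theta}\|\le\Lambda$.

This class contains mean-aggregation and softmax-attention GNNs whose layer maps and losses are twice continuously differentiable, provided that $\Theta$ is compact and the attributes are bounded. To see this, let $z_v^\ell$ consist of the embedding, its derivative in $\theta$, and the label. The chain rule preserves the displayed form, and the last map also computes the clipped gradient. All arguments stay in compact convex sets that do not depend on the graph, and the maps are bounded and Lipschitz there. Attention is a ratio of two means whose denominator is bounded away from zero.

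For a $\Lambda$-averaging GNN, set
$$\Gamma=\Lambda(3\Lambda^2)^k,\qquad J_{\rm avg}=(k+1)\,\Gamma H^k(F+H).$$
From now on, $J$ denotes $J_{\rm gen}$, or $J_{\rm avg}$ if the GNN is averaging.

**Lemma 4. Influence of Requests.** Consider a request that is issued in component $C$ and changes $\mathcal G$ to $\mathcal G'$. Under Assumption 1, there are numbers $s(w)\ge0$, determined by $\mathcal G$ and the request, that vanish outside $C$, have sum $s>0$, and satisfy the following.

(a) $\|g(\theta,w,\mathcal G)-g(\theta,w,\mathcal G')\|\le s(w)$ for all $\theta$ and $w$.

(b) Along any request sequence, $\sum_t s_t(w)\le J$ for every $w$.

(c) The sum $s$ can be computed with $O(k\,e(C))$ messages.

(d) Given $\tau>0$, the requester can toss a fresh coin that shows heads with probability exactly $e^{-\tau s}$. If the parameters used along a fixed sequence satisfy $\mathbb E\tau_t\le\tau_0/|C_t|$, all tosses together cost $O(kJ(1+\tau_0)m)$ messages in expectation.

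### 4.3 Unlearning Certification

**Training.** Protocol $\mathcal A$ builds the tables of Theorem 1. Each user also draws and keeps three independent standard exponential *marks*. Let $\sigma=\alpha/(9(D+2))$. Every component $C$ then runs the following procedure over a temporary spanning tree.

1. For each of the three marks, find its minimum over $C$. Let $\lambda$ be the average of the three minima.
2. Draw $\theta_1$. For $i=1,\dots,T$, compute and broadcast
$$y_i=S_C(\theta_i)+\xi_i,\qquad S_C(\theta)=\sum_{v\in C}\big(g(\theta,v,\mathcal G),\,1\big)\in\mathbb R^{D+1},$$
where $\xi_i$ is fresh noise with density proportional to $\exp(-\lambda\|\xi\|/\sigma)$. Write $y_i=(y_i^{(1)},y_i^{(2)})\in\mathbb R^D\times\mathbb R$. The optimizer receives as $\hat g_i$ the projection of $y_i^{(1)}/y_i^{(2)}$ onto the unit ball, or $0$ if $y_i^{(2)}\le0$.
3. Every user stores the three minima and the *transcript* $Y=(\theta_1,y_1,\dots,y_T)$, which determines the model. All temporary data is erased.

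This procedure costs $O(TMe(C))$ messages. The random number $\lambda$ stands in for $1/|C|$. Storing $|C|$ itself would force a broadcast whenever a user leaves.

**Unlearning.** For a request in component $C$, protocol $\mathcal U$ performs four steps.

1. For an edge request, repair the tables and compare the names of the two endpoints. If $C$ has split, let $C^-$ be the side with fewer edges, with ties broken by identifier, and let $C^+$ be the other side. In all other cases, let $C^-=\varnothing$ and $C^+=C$.
2. If a user of $C^-$ holds one of the three minimal marks, re-train $C^+$ and go to step 4.
3. Set $\tau=2T\lambda/\sigma$ and $\eta=\tau(s+2|C^-|)/2$. Toss a coin with heads probability $e^{-2\eta}=e^{-\tau s}e^{-2\tau|C^-|}$, using Lemma 4(d) for the first factor.
   - On heads, $C^+$ keeps $Y$, and nobody is notified.
   - On tails, compute $\eta$ and $R=f'(Y)/f(Y)$ by communicating across $C$. Here $f$ and $f'$ are the densities of the transcript, given $\lambda$, for $C$ in $\mathcal G$ and for $C^+$ in $\mathcal G'$. Keep $Y$ with probability
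$$\frac{e^{-\eta}R-e^{-2\eta}}{1-e^{-2\eta}},\tag{2}$$
and otherwise re-train $C^+$.
4. Re-train $C^-$ if it is nonempty. Erase the deleted item and all temporary data.

Re-training uses the existing marks, a fresh initial point and fresh noise.

**Theorem 2. Exact Decentralized Unlearning.** Suppose that Assumption 1 holds and deletions are graceful. For every optimizer, every $\alpha\in(0,1]$, every graph and every fixed sequence of node, edge and attribute requests, HUSH has the following properties.

(a) It is network-wide exact.

(b) After each request, the users of each component $C$ hold the same model. This model is the optimizer's output on estimates that satisfy $\mathbb E\|\hat g_i-\bar g_C(\theta_i)\|^2\le\alpha^2$ for every $i$.

(c) The expected number of messages for training and all requests together is at most
$$m\cdot2^{O(\sqrt{\log N})}+O\!\left(\frac{T^2DM\,(J+\log N)\,m\log N}{\alpha}\right).$$

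**Corollary 1. Almost-Linear Total Cost.** In the setting of Theorem 2, let $N=n^{O(1)}$ and fix $T,D,M,F$ and $k$. Suppose that either the maximum degree is bounded or the GNN is $\Lambda$-averaging for a fixed $\Lambda$. Then the expected total cost is at most
$$m\left(2^{O(\sqrt{\log n})}+\frac{\mathrm{polylog}(n)}{\alpha}\right).$$

## 5 Theoretical Evaluations

We examine three questions. **RQ1:** Can any protocol use substantially fewer messages? **RQ2:** What utility does the model retain? **RQ3:** Can the added noise be avoided? Our evaluation is analytical, and we report no experiments.

### 5.1 Evaluation of Bound Tightness

To answer **RQ1**, consider the loss $\frac12(\theta-x_v)^2$ with $\theta\in[0,1]$ and $x_v\in\{0,1\}$. The optimal model is the mean of the $x_v$.

**Theorem 3. Communication Lower Bound.** Let $1/n\le\alpha\le1/12$, and take any connected graph on $n$ nodes with all $x_v=1$. Let the users erase their attributes one by one in a fixed order. Suppose that, after training and after each request, every user stores a model whose mean squared distance from the optimum is at most $\alpha^2$. Then the protocol sends at least $n/(48\alpha)$ messages in expectation. This holds without any unlearning requirement, even if all pairs of users can communicate directly.

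HUSH attains this accuracy with $T=1$, $\theta_1=0$ and the output $-\hat g_1$ projected onto $[0,1]$. On a path, $m=n-1$, so Corollary 1 is optimal in the worst case up to a factor $n^{o(1)}$. When $\alpha=n^{-\Omega(1)}$, the gap is polylogarithmic.

For example, take $\alpha=n^{-1/2}$ and a bounded-degree graph that receives $\Omega(n)$ requests. HUSH then uses $\sqrt n\,\mathrm{polylog}(n)$ messages per request on average, whereas announcing one new model to $n$ users takes $\Omega(n)$.

Amortization cannot be removed. If the two halves of a path hold zeros and ones, deleting the middle edge moves every user's optimum by $1/2$. We do not claim that the dependence on $T$, $D$ or $M$ is optimal.

### 5.2 Evaluation of Model Utility

To answer **RQ2**, suppose that $\Theta=\mathbb R^D$ and that clipping is inactive. Then $\bar g_C$ is the gradient of the component's average loss $\mathscr L_C$. If $\mathscr L_C$ is $\beta$-smooth, the step $\theta_{i+1}=\theta_i-\hat g_i/\beta$ satisfies
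$$\mathscr L_C(\theta_{i+1})\le\mathscr L_C(\theta_i)-\frac{\|\nabla\mathscr L_C(\theta_i)\|^2}{2\beta}+\frac{\|\hat g_i-\nabla\mathscr L_C(\theta_i)\|^2}{2\beta}.$$
Summing over $i$ and applying Theorem 2(b) gives
$$\frac1T\sum_{i=1}^T\mathbb E\|\nabla\mathscr L_C(\theta_i)\|^2\le\frac{2\beta\,\mathbb E[\mathscr L_C(\theta_1)-\inf\mathscr L_C]}T+\alpha^2.$$
This is the usual non-convex guarantee plus $\alpha^2$, and no error accumulates with the number of requests.

### 5.3 Evaluation Without Added Noise

To answer **RQ3**, we combine Theorem 1 with ordinary minibatch training.

**Proposition 1. Noise-Free Variant.** Suppose that Assumption 1 holds and deletions are graceful. Let each $\hat g_i$ be the average of $g$ over $B$ users drawn uniformly with replacement from the component. There is a network-wide exact pair for this training method whose state is a deterministic function of the current graph and the remaining users' coins. The state therefore equals that of re-training with the same coins, even if requests are chosen adaptively. For a fixed request sequence, the expected total cost is at most
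$$m\cdot2^{O(\sqrt{\log N})}+O\big(T^2B(M+B)(J_{\rm gen}+\log N)\,m\log N\big).$$

## 6 Related Work

**Certified Unlearning for GNNs.** Chien et al. [6] and Wu et al. [22] certify graph unlearning through second-order updates. Dong et al. [10] unify the request types, and Yi and Wei [23] reduce the propagation cost for linear models. Gaur and Sharma [12] obtain exact unlearning for closed-form classifiers. These methods are centralized, so a deletion does not change their means of communication.

**Decentralized and Exact Unlearning.** Qiao et al. [18], Lamri and Maniatakos [15] and Wu et al. [24] give approximate certificates for decentralized learning. Bermudez et al. [3] give an exact method for Gibbs measures. In these works the deleted objects are samples or clients' datasets, and the links are not training data. Our rejection step builds on Ullah et al. [21], who obtain exact unlearning by coupling noisy training trajectories. Accepting without evaluating the density ratio is the classical squeeze technique [8]. The noise distribution is standard in private learning [5], and estimating a set's size from minimal marks is due to Cohen [7]. Polylogarithmic bounds on the movement of short random walks under deletions, akin to Lemma 4(b), appear in Jayaram et al. [13].

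**Dynamic and History-Independent Networks.** Awerbuch, Cidon and Kutten [1] and King, Kutten and Thorup [14] repair spanning trees with $O(n)$ amortized or expected messages per update. They also handle insertions and do not use the deleted link, so Theorem 1 obtains its smaller cost in a more restricted setting. History independence is a classical goal for data structures [17]. Censor-Hillel, Haramaty and Karnin [4] achieve it in distributed networks for maximal independent sets, which are locally checkable. Our hierarchy draws on sparse covers [2], random radii [16] and sampled priorities [20], and charging the smaller side of a split goes back to Even and Shiloach [25]. The new ingredients are the domination rule, which keeps every level exactly monotone, and the repair by witnesses that this monotonicity permits.

## 7 Conclusion

We have shown that a decentralized GNN can forget nodes, edges and attributes exactly, across the memory of the whole network, when deletions are graceful and requests are fixed in advance. For a fixed model size and number of steps, the total communication is worst-case optimal up to a subpolynomial factor on bounded-degree graphs and for averaging GNNs. The result is asymptotic: our bound on the overhead of the hierarchy is $O(36^p\log^5N)$, which is large at practical sizes. Two questions remain open. The first is whether this overhead can be made polylogarithmic. The second is whether similar guarantees hold when a link fails without notice.

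## Appendix A. Proofs

We use two published results about asynchronous networks.

- **Spanning trees [11].** Consider a connected network with $n'$ nodes, $m'$ edges and distinct identifiers, in which any nonempty set of nodes starts the computation. A leader and a spanning tree can be found with $O(m'+n'\log n')$ messages of $O(\log N)$ bits.
- **Termination detection [9].** A single initiator can detect that a terminating computation started by it has ended, using one acknowledgment per message.

We write $\mathrm{vol}(b)=\sum_{v\in b}\deg_{\mathcal G_0}(v)$.

### A.1 Proof of Lemma 1

(a) Domination is transitive by the triangle inequality, and it strictly increases priority. Every chain of dominations can therefore be extended until it ends at a center.

(b) If $c$ dominates $x$ and $v\in K_j(x)$, then $d_j(c,v)\le\rho_j(c)-\rho_j(x)+\rho_j(x)$. Thus $K_j(x)\subseteq K_j(c)$. By (a), every ball $K_j(x)$ lies inside a block of level $j+1$. Conversely, every such block is one of these balls.

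(c) We use induction on $j$, and on $r$ within a level. Edges are connected, and so is $B_j(c,0)=\{c\}$. By (1), the ball $B_j(c,r+1)$ is the union of the connected set $B_j(c,r)$ with connected blocks that meet it.

(d) If $d_j(u,v)\le2$, then $u,v\in B_j(x,1)\subseteq K_j(x)$ for some $x$. By (b), $d_{j+1}\le\lceil d_j/2\rceil$. Within a component, $d_0\le2^L$, so $d_L\le1$. Hence $K_L(c)$ contains the component of $c$, and equality follows from (c). ∎

### A.2 Proof of Lemma 2

A deletion does not decrease $d_0$. Suppose that it does not decrease $d_j$. Radii are fixed, so no ball at level $j$ gains a node, and no new domination arises. Hence centers remain centers. By Lemma 1(b), every pair adjacent under the new $d_{j+1}$ was adjacent under the old one. Thus $d_{j+1}$ does not decrease, which completes the induction. ∎

### A.3 Proof of Lemma 3

Condition on $\pi_0,\dots,\pi_{j-1}$. This fixes $d_j$ at all times. For a priority $i<p$, let $A_t$ be the ball $B_j(v,3^i)$ at time $t$. By Lemma 2, these sets are nested. We can therefore order the nodes, independently of $\pi_j$, so that every $A_t$ is a prefix.

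Suppose that $c$ has priority $i$, is a center at time $t$, and satisfies $v\in K_j(c)$ at that time. Then $c\in A_t$. A node $c'\in A_t$ of higher priority would satisfy
$$d_j(c,c')\le2\cdot3^i\le\rho_j(c')-\rho_j(c),$$
and would dominate $c$. Hence $c$ precedes every node of priority greater than $i$ in our order.

Among the nodes of priority at least $i$, each has priority greater than $i$ independently with probability $1/q$. The expected number of priority-$i$ nodes before the first higher one is therefore at most $q-1$.

Finally, the expected number of nodes of priority $p$ is at most $Nq^{-p}=N2^{-p^2}\le1$. The total is at most $p(q-1)+1\le pq$. ∎

### A.4 Proof of Theorem 1

**Correctness.** We use induction on the phases. Suppose that all records of phases before $(j,i,r)$ are correct for the new graph. Then user $v$ can determine the following.

- Its level-$j$ blocks. For $j=0$, these are its edges. For $j\ge1$, they follow from the records of level $j-1$ and its own center status at that level.
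- Whether it is a level-$j$ center, if $\pi_j(v)=i$. By Lemma 1(a), it suffices to test whether $v\in B_j(c,\rho_j(c)-3^i)$ for some center $c$ of higher priority. By (1), earlier records decide this.
- The priority-$i$ centers $c$ with $v\in B_j(c,r)$. This is immediate for $r=0$, and follows from (1) for $r\ge1$.

Thus $v$ knows whether it lies in $I'$ for each triple of the phase. Its old table tells it whether it lies in $I$, so it can apply the rules. There are two cases for a triple.

*Both $b$ and $c$ existed before the deletion.* By Lemma 2, the new block is contained in the old one and $I'\subseteq I$, where a deleted edge counts as an empty block. Hence R2 does not apply. If R1 does not apply either, then $I$ and $I'$ are both empty or have the same witness, and R0 alone leaves the correct records. If R1 applies, the refresh runs on the old block. This set contains the old witness and the entire new block. By Lemma 1(c), it is connected in the old graph, whose links are all still usable. The refresh therefore installs the correct result.

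*The block or the center is new.* Then $I=\varnothing$, and there is no old record. Rule R2 applies exactly when $I'\ne\varnothing$. The refresh runs on the new block, which is connected, and installs the correct record.

This proves (a). For (b), Lemma 1(d) shows that every user knows all level-$L$ centers of its component. There is at least one, and the smallest identifier among them serves as the name.

**Implementation.** At level $0$, a refresh takes $O(1)$ messages. At higher levels, each participant asks its neighbors whether they belong to the block in question. The participants then build a spanning tree by [11], collect the minimum and broadcast it. All initiators for the same triple join a single execution. The cost is $O(\mathrm{vol}(b)\log N)$.

The requester coordinates the phases. Call a user *reached* if it is an endpoint of the deleted edge or has received a message during this repair. The requester first informs the other endpoint, and each newly reached user attaches itself to the sender of its first message. This forms a temporary tree on the reached users.

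The requester starts each phase by a broadcast on this tree and detects its end by [9]. A user that is unreached when a phase starts has an unchanged table and neighbor list. By the induction hypothesis, its old and new memberships for that phase agree, so no rule applies to it. It therefore needs no start signal. A final broadcast erases the temporary data.

There are $O(L3^p)$ phases. If the refreshes of one repair send $X$ messages, then at most $X+2$ users are reached. The whole repair thus costs
$$O\big(L3^p(1+X)\big)\tag{3}$$
messages. For initialization, each component first builds a spanning tree by [11] and treats all its users as reached. This adds $O(mL3^p)$ messages in total.

**Number of refreshes.** Fix the deletion sequence and all priorities. This fixes the sets $I_t=I_t(b,c,r)$ independently of the ranks. Consider a triple, and let $t_0$ be the first time at which $I_t\ne\varnothing$. There is one refresh at time $t_0$, on the block $b_{t_0}$.

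After $t_0$, the sets $I_t$ decrease by Lemma 2. A refresh occurs at time $t>t_0$ only if the witness of $I_{t-1}$ is not in $I_t$, and it runs on a subset of $b_{t_0}$. Conditional on all ranks being distinct, their order is uniform. The expected number of these later refreshes is then
$$\sum_{t>t_0:\ I_{t-1}\ne\varnothing}\frac{|I_{t-1}|-|I_t|}{|I_{t-1}|}\le H.$$
A tie has probability at most $1/N$, and there are never more than $N$ later refreshes. Each triple therefore has at most $H+2$ refreshes in expectation.

**Total cost.** By (1), $b_{t_0}\subseteq K_j(c)$ at time $t_0$. For $j\ge1$, a user $v$ thus belongs to $b_{t_0}$ for at most $3^pZ_{j-1}(v)Z_j(v)$ triples of level $j$. Since $Z_{j-1}(v)$ is determined by $\pi_0,\dots,\pi_{j-1}$, two applications of Lemma 3 give
$$\mathbb E\sum_{\text{level-}j\text{ triples}}\mathrm{vol}(b_{t_0})\le3^p\sum_v\deg_{\mathcal G_0}(v)\,\mathbb E[Z_{j-1}(v)Z_j(v)]\le2m\,3^pp^2q^2.$$
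At level $0$, a user $v$ belongs to at most $3^p\deg_{\mathcal G_0}(v)Z_0(v)$ triples, and each refresh has constant cost.

Summing over the levels, all refreshes use $O(m3^pp^2q^2\log^3N)$ messages in expectation. There are at most $m$ deletions, so (3) gives the total
$$O(m\,9^pp^2q^2\log^4N)=O(m\,36^p\log^5N)=m\cdot2^{O(\sqrt{\log N})}.$$
The same counts of triples per user bound the table sizes. ∎

### A.5 Proof of Lemma 4

**General GNNs.** Let $\tilde{\mathcal V}$ be the set of users within distance $k$ in $\mathcal G$ of the requester or, for an edge request, of either endpoint. Set $s(w)=2$ on $\tilde{\mathcal V}$ and $s(w)=0$ elsewhere.

Part (a) follows from Assumption 1. Distances never decrease, and a user $x$ takes part in at most $F+\deg_{\mathcal G_0}x$ requests, which gives (b).

A breadth-first search with $k$ layers finds $s$ with $O(k\sum_{w\in\tilde{\mathcal V}}\deg_{\mathcal G}w)$ messages. This gives (c), and the requester can then toss the coin itself. By (b), each user lies in $\tilde{\mathcal V}$ at most $J/2$ times. All searches therefore cost $O(kJm)$ messages, which gives (d).

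**Averaging GNNs.** Let $\bar d_v$ be the size of the closed neighborhood of $v$ in $\mathcal G'$. Let $P(v,u)=1/\bar d_v$ for $u$ in that neighborhood, and $P(v,u)=0$ otherwise.

For an edge request, let $a(x)=1/\bar d_x$ at the two endpoints. For an attribute request, let $a(x)=1$ at the requester. In both cases, $a$ vanishes elsewhere. Define
$$s(w)=\Gamma\sum_{j=0}^k(P^ja)(w).$$

(a) Let $\epsilon^\ell(v)$ be the distance between the old and new values of $z_v^\ell$. Removing one vector from a mean of $\bar d_v+1$ vectors of norm at most $\Lambda$ changes the mean by at most $2\Lambda/\bar d_v$. For an edge request, the Lipschitz bounds therefore give, entrywise,
$$\epsilon^0=0,\qquad\epsilon^{\ell+1}\le\Lambda^2(2\,\mathrm{Id}+P)\epsilon^\ell+2\Lambda^2a.$$
After unrolling, the coefficient of each $P^ja$ in the bound for $\epsilon^k$ is at most
$$2\Lambda^2\sum_{\ell<k}(3\Lambda^2)^\ell\le(3\Lambda^2)^k\le\Gamma.$$
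For an attribute request, $\epsilon^0\le\Lambda a$, and the same recursion holds without its last term. Each coefficient is then at most $\Lambda(3\Lambda^2)^k=\Gamma$.

(b) The edge requests at $x$ produce distinct values of $\bar d_x$. Hence $\sum_ta_t(x)\le F+H$.

Let $Q(v,u)=\max_tP_t(v,u)$. List the initial closed neighborhood of $v$, starting with $v$ and continuing in decreasing order of the lifetime of the edge to $v$. While the $i$-th member is present, $\bar d_v\ge i$. Every row of $Q$ therefore sums to at most $H$, and
$$\sum_ts_t(w)\le\Gamma\sum_{j=0}^k\Big(Q^j\sum_ta_t\Big)(w)\le(k+1)\Gamma H^k(F+H).$$

(c) The users of $C$ perform $k$ rounds of averaging and then compute one sum.

(d) Reversibility gives $\bar d_wP^j(w,x)=\bar d_xP^j(x,w)$. Consequently,
$$s=\Gamma\sum_x\sum_{j=0}^ka(x)\,\bar d_x\sum_w\frac{P^j(x,w)}{\bar d_w}.$$
For each $x$ with $a(x)>0$ and each $j\le k$, draw an independent Poisson number with mean $\tau\Gamma a(x)\bar d_x$. Run that many $j$-step walks from $x$ with transition matrix $P$, one after another. A walk that ends at $w$ succeeds with probability $1/\bar d_w$, and reports back along its path.

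The total number of successes is Poisson with mean $\tau s$. We declare heads if there is none, which has probability $e^{-\tau s}$.

Since $a(x)\bar d_x\le|C|$, one toss costs $O(1+k^2\Gamma\tau_0)$ messages in expectation. At most $m+2Fm$ requests come from non-isolated users, and the other requests need no messages. The total is $O(kJ(1+\tau_0)m)$. ∎

### A.6 Proof of Theorem 2

**Part (a).** Condition on all priorities, ranks and marks. By Theorem 1, the tables are those that $\mathcal A$ would build. The stored minima are also correct: they are recomputed on $C^-$, and on $C^+$ whenever they change.

It remains to prove that the transcripts of the current components are independent and have their training distributions. This holds initially. Assume that it holds before a request in $C$.

Under our conditioning, the sets $C^\pm$, the outcome of the test in step 2, and the numbers $\lambda$ and $\eta$ are fixed. If step 2 re-trains $C^+$, its new transcript has the correct distribution. Otherwise, $C$ and $C^+$ have the same $\lambda$. With respect to the product of the law of $\theta_1$ and Lebesgue measure,
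$$f(Y)=\kappa\exp\Big(-\frac\lambda\sigma\sum_{i=1}^T\|y_i-S_C(\theta_i)\|\Big).$$
Here each $\theta_i$ is a fixed function of the earlier entries of $Y$, and $\kappa$ depends only on $\lambda/\sigma$, $D$ and $T$. The density $f'$ has the same form, with the sum $S'_{C^+}$ computed in $\mathcal G'$.

By Lemma 4(a), $\|S_C(\theta)-S'_{C^+}(\theta)\|\le s+2|C^-|$ for every $\theta$. Hence $e^{-\eta}\le R\le e^\eta$, and (2) is a probability. Given $Y$, step 3 keeps it with probability
$$e^{-2\eta}+\big(e^{-\eta}R-e^{-2\eta}\big)=e^{-\eta}R.$$
For every measurable set $E$, it follows that
$$\Pr[Y\text{ is kept and }Y\in E]=e^{-\eta}\int_Ef'.$$
With the remaining probability $1-e^{-\eta}$, a fresh transcript is drawn from $f'$. The new transcript of $C^+$ therefore has density exactly $f'$.

This update uses only the old transcript of $C$ and fresh randomness. The transcript of $C^-$ uses only further fresh randomness. Independence across components is thus preserved.

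Finally, the requests are fixed, so the remaining users' coins have their original product distribution. Removing the conditioning proves (a).

**Part (b).** By (a), it suffices to analyze training from scratch. The variable $3|C|\lambda$ has the Gamma distribution with shape $3$ and scale $1$, so
$$\mathbb E\lambda=\frac1{|C|},\qquad\mathbb E\lambda^{-2}=\frac92|C|^2.\tag{4}$$
Given $\lambda$, the norm $\|\xi_i\|$ has the Gamma distribution with shape $D+1$ and scale $\sigma/\lambda$. Its second moment is $(D+1)(D+2)\sigma^2/\lambda^2$.

We claim that $\|\hat g_i-\bar g_C(\theta_i)\|\le4\|\xi_i\|/|C|$. If $\|\xi_i\|\ge|C|/2$, this holds because both vectors lie in the unit ball. Otherwise $y_i^{(2)}>|C|/2$, and
$$\left\|\frac{y_i^{(1)}}{y_i^{(2)}}-\bar g_C(\theta_i)\right\|=\frac{\|\xi_i^{(1)}-\xi_i^{(2)}\bar g_C(\theta_i)\|}{y_i^{(2)}}\le\frac{4\|\xi_i\|}{|C|}.$$
Projection onto the unit ball does not increase this distance, which proves the claim. By (4), the mean squared error is at most $72(D+2)^2\sigma^2\le\alpha^2$.

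**Part (c).** Theorem 1 accounts for the tables, and the initial training costs a further $O(TMm)$. Let $\tau_0=2T/\sigma=O(TD/\alpha)$. By (4), $\mathbb E\tau_t=\tau_0/|C_t|$, so Lemma 4(d) bounds the cost of the coins by $O(kJ\tau_0m)$. Two costs remain.

*Smaller sides.* After a split, each endpoint sends a token on a depth-first traversal of its side. A complete traversal crosses every edge exactly twice. The endpoints use step budgets $1,2,4,\dots$, and a token whose budget runs out retraces its steps. After each budget, the endpoints compare results over the deleted edge.

This identifies $C^-$ with $O(1+e(C^-))$ messages. The same traversal finds $|C^-|$ and performs the test of step 2. Re-training $C^-$ costs $O(TMe(C^-))$.

Since $1+e(C^-)\le(1+e(C))/2$, each node and each edge belongs to a smaller side at most $\log_2(m+1)=O(\log N)$ times. The total cost of the smaller sides is therefore $O(TMm\log N)$.

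*Work across a whole component.* Such work occurs only if step 2 re-trains $C^+$ or the coin shows tails. It costs $O(TMe(C))$ messages. Indeed, the users recover $\theta_1,\dots,\theta_T$ from $Y$, evaluate the old and new sums, compute $s$, and possibly re-train.

Step 2 re-trains with probability at most $3|C^-|/|C|$. Tails occurs with probability at most $\mathbb E[2\eta]=\tau_0(s+2|C^-|)/|C|$. The expected total cost of this work is thus
$$O(TM\tau_0)\sum_t\big(s_t+|C_t^-|\big)\frac{e(C_t)}{|C_t|}.$$

Let $\mu(w)$ be the largest value of $e(C)/|C|$ over all components that ever contain $w$. For an edge $\mathsf e$, let $\mu(w,\mathsf e)$ be the largest value of $1/|C|$ over all components that ever contain both $w$ and $\mathsf e$, or $0$ if there is none. Then $\mu(w)\le\sum_{\mathsf e}\mu(w,\mathsf e)$.

The components that contain a fixed edge $\mathsf e$ are nested. Order the users so that each of these components is a prefix. The $i$-th user $w$ then has $\mu(w,\mathsf e)\le1/i$. Summing over users and edges gives $\sum_w\mu(w)\le mH$.

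By Lemma 4(b) and the bound on membership in smaller sides,
$$\sum_t\big(s_t+|C_t^-|\big)\frac{e(C_t)}{|C_t|}\le\sum_w\mu(w)\sum_t\big(s_t(w)+\mathbf 1[w\in C_t^-]\big)=O\big((J+\log N)\,m\log N\big).\tag{5}$$
Multiplying by $O(TM\tau_0)$ gives the second term of (c). Since $k\le M$, this term also covers the coins, the smaller sides and the initial training. ∎

Corollary 1 follows by substituting $J_{\rm gen}=O(1)$ or $J_{\rm avg}=O(\log^{k+1}N)$.

### A.7 Proof of Theorem 3

After $t$ requests, the optimum is $1-t/n$. Let $h=\lceil5\alpha n\rceil$, so that $h\le6\alpha n\le n/2$. The sequence contains $\lfloor n/h\rfloor\ge1/(12\alpha)$ disjoint windows of $h$ consecutive requests. Over each window, the optimum moves by at least $5\alpha$.

Fix a window and a user. By Markov's inequality, the user's model is more than $2\alpha$ from the optimum with probability at most $1/4$ at each end of the window. Its model therefore changes during the window with probability at least $1/2$.

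At least $n/2$ users issue no request in the window, and their memory changes only if they receive a message. Each window thus costs at least $n/4$ messages in expectation. The total is at least $n/(48\alpha)$. ∎

### A.8 Proof of Proposition 1

Besides the coins of Theorem 1, each user keeps $TB+1$ independent keys, uniform on $[0,1]$, and an independent candidate for $\theta_1$. The $h$-th *representative* of a component is its user with the smallest $h$-th key. The representatives are independent and uniform. The first $TB$ of them form the minibatches, and the last supplies $\theta_1$.

Each user stores its table, the model, and the indices for which it is a representative. This state is a function of the graph and the coins. Training a component costs $O(T(M+B)e(C))$ messages.

On a request, perform step 1 of $\mathcal U$ and search $\tilde{\mathcal V}\cup C^-$ for a representative, with $\tilde{\mathcal V}$ as in Section A.5. If there is none, then $C^+$ has the same representatives as $C$, and their gradients are unchanged at every $\theta$. Its training run is therefore unchanged. Otherwise, re-train $C^+$ with the stored coins. In both cases, re-train $C^-$ with the stored coins and erase the temporary data.

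The resulting state equals that of training on the current graph with the same coins, however the request was chosen. For a fixed sequence, this implies network-wide exactness.

For a fixed sequence, the search finds a representative with probability at most $(TB+1)(|\tilde{\mathcal V}|+|C^-|)/|C|$. By (5), with $J=J_{\rm gen}$, re-training the sets $C^+$ costs
$$O\big(T^2B(M+B)(J_{\rm gen}+\log N)\,m\log N\big)$$
messages in expectation. The searches of $\tilde{\mathcal V}$ cost $O(kJ_{\rm gen}m)$, and the smaller sides cost $O(T(M+B)m\log N)$. Adding the cost of Theorem 1 completes the proof. ∎
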